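\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}

\begin{document}
\begin{frontmatter}

\title{On the Relative Succinctness of Conditional Queries and Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A conditional query on a Bayesian network computes a quotient of multi-linear functions, a fact that has been used to explain why neural networks make better predictors. We show that an exponential gap in circuit size remains when this functional form is no obstacle. We give a multi-linear function of soft evidence that a ReLU network of constant depth and near-quadratic size approximates to any fixed accuracy. In contrast, every quotient of two smooth, decomposable arithmetic circuits with nonnegative parameters needs exponential size to achieve any fixed worst-case error below $1/2$, the error of a constant guess. We also give two bounds for such circuits under hard evidence. A single circuit that predicts $m$ parity labels with a fixed advantage over chance needs size $2^{\Omega(m)}$ or $\Omega(m)$ testing units. For a single label, circuits that are tree-shaped or have sublogarithmic product depth can be superpolynomially larger than neural networks.
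\end{abstract}

\begin{keyword}
Bayesian networks, neural networks, arithmetic circuits, conditional queries, lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}

A Bayesian network can be turned into a predictor by fixing a query, compiling it into an arithmetic circuit (AC), and fitting the circuit's parameters to labeled data. Choi, Wang and Darwiche~\cite{CWD} asked why such predictors tend to lose to neural networks, and answered in terms of {\em functional form.} A conditional query is a quotient of multi-linear functions of the soft evidence, whereas neural networks approximate every continuous function. They closed this gap by letting tests on the evidence select the parameters, which gives Testing Bayesian Networks (TBNs) and Testing Arithmetic Circuits (TACs).

This explanation does not involve {\em size.} It says nothing about a target that happens to be multi-linear. Nor does it apply to hard evidence, where every function is a query on a large enough model. One could therefore still hope that, whenever the functional form permits, a well-chosen AC matches a neural network at a polynomial cost.

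The known exponential lower bounds for ACs do not rule this out, because they concern {\em joint} distributions. Martens and Medabalimi~\cite{MM} and Sharir and Shashua~\cite{SS} treat distributions that are represented exactly or in the limit. The approximation bounds in~\cite{dCM,LC} also assume determinism. A discriminatively trained circuit only has to get a ratio right, and it may choose any distribution over the evidence that helps.

This freedom can be worth an exponential factor. Let $V(x)$ count the clauses of a CNF that are violated by $x$. The quotient $\varepsilon/(\varepsilon+V(x))$ has small ACs and computes the CNF with error $\varepsilon$ on hard evidence. Yet the uniform distribution on the solutions of a CNF may need ACs of exponential size~\cite{BCMS14}.

Quotients can be handled when the whole circuit respects one balanced partition of the variables, as it does when compiled from one jointree. Sign-rank bounds~\cite{Forster} then apply, and~\cite{Zhao} compares such circuits with transformers using rank. But a general decomposable circuit can split the variables differently at every product node. Recent algebraic lower bounds do cope with varying partitions (see~\cite{ZR} and the work it builds on), but they allow no numerical error. We know of no earlier superpolynomial bound for conditional queries, with constant error, on general decomposable circuits.

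Our main contribution is such a bound. It holds for all smooth, decomposable ACs with nonnegative parameters, regardless of their depth, determinism or numerical precision. We give a multi-linear function of soft evidence that small neural networks approximate well, while quotients of subexponential ACs have worst-case error $1/2-o(1)$ (Theorem~\ref{thm:main}). The proof uses the target to constrain the denominator, which the query never reports. To be accurate between two neighboring instances with opposite labels, a model must give these instances comparable probabilities. Our target has enough such pairs to spread the denominator over exponentially many instances, and a correlation bound can then be applied.

We add two results for the same circuits under hard evidence. The first concerns a single circuit that predicts $m$ labels. It holds for mean squared error, and shows that the number of tests plus the logarithm of the size must be $\Omega(m)$ (Theorem~\ref{thm:tests}). The second concerns one label, and gives superpolynomial bounds for tree-shaped circuits and for product depth $o(\log n)$ (Theorem~\ref{thm:hard}). We do not settle the case of one label, hard evidence and circuits of unrestricted shape.

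Section~\ref{sec:background} fixes the circuit model. Section~\ref{sec:soft} proves the main theorem, and Sections~\ref{sec:tests} and~\ref{sec:hard} treat hard evidence. Section~\ref{sec:conclusion} concludes. Two constructions of neural networks are given in the appendices.

\section{Technical Background}\label{sec:background}

\subsection{Conditional Queries as Quotients}

All variables are binary. Soft evidence on variable $X_i$ is a pair of likelihoods $(\lambda_i,1-\lambda_i)$ with $\lambda_i\in[0,1]$. The evidence is {\em hard} when $\lambda_i\in\{0,1\}$, and $X_i$ is {\em missing} when $\lambda_i=1/2$. For a nonnegative function $u$ on a finite set, we write $|u|$ for the sum of its values.

Consider a rooted DAG whose internal nodes are sums and products. Each leaf is a nonnegative real parameter, or an input $\lambda_i$ or $1-\lambda_i$. The {\em scope} of a node is the set of variables whose inputs appear at or below it. The circuit is {\em decomposable} if the children of each product have disjoint scopes, and {\em smooth} if the children of each sum have equal scopes.

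Throughout, {\em AC} means a smooth, decomposable circuit of this kind whose root has all variables in its scope. Its size is the number of nodes plus the number of edges. This covers the circuits compiled from Bayesian networks~\cite{Darwiche03} and sum-product networks~\cite{PD}. An AC computes a multi-linear function of $\lambda$. Fixing some variables leaves an AC of the same size over the others.

\begin{definition}
A \underline{quotient of size $s$} is a function $R=N/D$, where $N$ and $D$ are computed by ACs of size at most $s$ and $D$ is positive on $[0,1]^n$.
\end{definition}

A conditional query $P(y\mid\lambda)$ is the case $N=P(y,\lambda)$ and $D=P(\lambda)$. We do not require the two circuits to share any structure, nor to be compiled from the network that defines the target.

\subsection{Circuits as Sums of Products}

A {\em product} over a partition $(A,B)$ of the variables is a function $u(x_A)v(x_B)$ of hard evidence, with $u,v\ge0$. We need the following standard decomposition~\cite{RY11,MM,BCMS16}.

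\begin{lemma}\label{lem:split}
Consider an AC of size $s$ and a set $\X$ of $n\ge2$ of its variables. On hard evidence, the AC is a sum of at most $s$ products. Each has its own partition, with at least $n/3$ variables of $\X$ on either side.
\end{lemma}

\begin{proof}
Make all internal nodes binary, which leaves at most $s$ nodes. Expand the circuit from the root. At a sum, follow both children. At a product, follow a fixed child with the most variables of $\X$, and keep the other child as a factor. Stop at the first node $w$ with at most $2n/3$ variables of $\X$. By smoothness, $w$ is reached from a product, so it has more than $n/3$ such variables. By decomposability, the factors kept along the way do not depend on the scope of $w$. Hence, the paths that stop at $w$ add up to one product.
\end{proof}

\section{An Exponential Gap under Soft Evidence}\label{sec:soft}

Let $n$ be large and even, and let $H$ be a simple $3$-regular expander on $n$ vertices~\cite{HLW}. Call a partition of the vertices {\em balanced} if both sides have at least $n/3$ of them. Every balanced partition is crossed by at least $\beta n$ edges, for a constant $\beta>0$. Among these edges there is an induced matching of size $r=\lceil\beta n/13\rceil$, since each greedily chosen edge rules out at most $13$ edges, itself included.

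For $x\in\{0,1\}^n$, define the graph inner product and the parity,
\[
Q(x)=\sum_{\{i,j\}\in H}x_ix_j \bmod 2, \qquad \pi(x)=\sum_i x_i \bmod 2 .
\]
Our classifier $F$ has two more inputs, which act as a switch:
\[
F(x,0,0)=\pi(x),\qquad F(x,1,1)=1-\pi(x),\qquad F(x,0,1)=F(x,1,0)=Q(x).
\]
Let $f:[0,1]^{n+2}\to[0,1]$ be the multi-linear function that agrees with $F$ on hard evidence. That is, $f(\lambda)$ is the expectation of $F$ on independent bits with means $\lambda$.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Function $f$ is a conditional query on a Bayesian network with $O(n)$ binary nodes, each with at most two parents.
\item[(b)] For $0<\varepsilon<1$, a ReLU network of depth $O(1)$ and size $O(\varepsilon^{-2}n^2\log(n/\varepsilon))$ approximates $f$ within $\varepsilon$ on all of $[0,1]^{n+2}$.
\item[(c)] Let $\gamma>0$. If a quotient of size $s$ approximates $f$ within $1/2-\gamma$ on all of $[0,1]^{n+2}$, then
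\[
s\ \ge\ \frac{\gamma^9}{8}\exp(c\gamma^4n).
\]
The same bound holds if the quotient has error at most $1/4-\gamma$ whenever at most one variable is missing and all other evidence is hard.
\end{enumerate}
\end{theorem}

The threshold $1/2$ is optimal, as the constant $1/2$ attains it. For fixed $\gamma$, the exponent is also optimal up to a constant factor, since $f$ has an AC of size $2^{O(n)}$. On the other hand, part~(b) and~\cite[Theorem~4]{CWD} give a TAC of polynomial size that approximates $f$, with negative parameters allowed as in that theorem.

For part~(a), take independent uniform roots and compute $F$ from them with $O(n)$ deterministic gates. Given soft evidence $\lambda$, the roots are independent with means $\lambda$, so the last gate has posterior $f(\lambda)$. Part~(b) is proved in~\ref{app:network}. We devote the rest of this section to part~(c).

\subsection{What the Query Reveals about the Denominator}

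Two instances are {\em neighbors} if they differ in one bit. On the segment between them, a quotient is a weighted average of its values at the two ends. If one end has a much larger denominator, its value prevails on almost the whole segment. This cannot happen when the two ends have different labels.

\begin{lemma}\label{lem:neighbors}
Let $R=N/D$ satisfy either hypothesis of Theorem~\ref{thm:main}(c). If $z$ and $z'$ are neighbors with $F(z)\ne F(z')$, then $D(z)\le\gamma^{-2}D(z')$.
\end{lemma}

\begin{proof}
Let $M=(2F(z)-1)(R-1/2)$, the margin in favor of the label of $z$. Both $D$ and $DM$ are affine on the segment from $z$ to $z'$.

Under the first hypothesis, $M(z)\ge\gamma$ and $M(z')\ge-1$. At $\lambda=\gamma z+(1-\gamma)z'$, function $f$ has margin $\gamma-1/2$, so $M(\lambda)\le0$. Hence,
\[
0\ \ge\ \gamma D(z)M(z)+(1-\gamma)D(z')M(z')\ \ge\ \gamma^2D(z)-D(z').
\]
Under the second hypothesis, $M-1/4$ is at least $\gamma$ at $z$, at least $-1$ at $z'$, and at most $0$ at their midpoint. Since $D\cdot(M-1/4)$ is affine, we get $\gamma D(z)\le D(z')$, which is stronger.
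\end{proof}

\subsection{Products under a Stable Distribution}

Parity changes between all neighbors. So, when the switch is at $(0,0)$ or $(1,1)$, Lemma~\ref{lem:neighbors} gives the denominator the following property.

\begin{definition}
For $\kappa\ge1$, a positive function $\mu$ on a Boolean cube is \underline{$\kappa$-stable} if $\mu(x)\le\kappa\mu(x')$ for all neighbors $x,x'$.
\end{definition}

Stability is preserved by adding functions, fixing variables and summing out variables. Consequently, in a $\kappa$-stable distribution, the two probabilities $p_0,p_1$ of any bit, conditioned on any of the other bits, satisfy
\begin{equation}\label{eq:bit}
p_0p_1\ \ge\ \frac{\kappa}{(1+\kappa)^2}\ \ge\ \frac1{4\kappa}.
\end{equation}
Stable distributions are a special case of semi-random sources, and Vazirani~\cite{Vazirani} showed that the inner product of two such sources is nearly unbiased. We need a spectral form of this fact. Below, $\|g\|$ denotes $(\E g^2)^{1/2}$.

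\begin{lemma}\label{lem:ip}
Let $a,b\in\{0,1\}^r$ be independent, with $\kappa$-stable distributions, and let $\rho=(1-\frac1{4\kappa^2})^{1/2}$. For all real functions $g$ and $h$,
\[
\left|\E\, g(a)h(b)(-1)^{a\cdot b}\right|\ \le\ \rho^r\,\|g\|\,\|h\|.
\]
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Write $a=(a_1,a')$ and $b=(b_1,b')$. Let $p_i=\Pr(a_1=i)$ and $w_j=w_j(b')=\Pr(b_1=j\mid b')$, and put
\[
h_i(b')=\sum_{j\in\{0,1\}}w_j\,(-1)^{ij}h(j,b').
\]
The expectation equals $\sum_ip_i\,\E[g(i,a')h_i(b')(-1)^{a'\cdot b'}\mid a_1=i]$. Both $b'$ and the conditioned $a'$ are $\kappa$-stable. By induction and Cauchy--Schwarz, the absolute value is at most
\[
\rho^{r-1}\|g\|\Big(\sum_ip_i\|h_i\|^2\Big)^{1/2}.
\]
Fix $b'$. The $2\times2$ matrix $T_{ij}=(-1)^{ij}\sqrt{p_iw_j}$ maps the vector $(\sqrt{w_j}\,h(j,b'))_j$ to $(\sqrt{p_i}\,h_i(b'))_i$. Its squared singular values have sum $1$. Their product is $(\det T)^2=4p_0p_1w_0w_1$, which is at least $1/(4\kappa^2)$ by~(\ref{eq:bit}). The larger one is therefore at most $\rho^2$. Averaging over $b'$ gives $\sum_ip_i\|h_i\|^2\le\rho^2\|h\|^2$.
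\end{proof}

The products in Lemma~\ref{lem:split} need not be stable. It is enough, however, that they lie below a stable distribution.

\begin{lemma}\label{lem:product}
Let $\mu$ be a $\kappa$-stable distribution on $\{0,1\}^n$. If a product over a balanced partition satisfies $u(x_A)v(x_B)\le\mu(x)$ for all $x$, then
\[
\Big|\sum_xu(x_A)v(x_B)(-1)^{Q(x)}\Big|\ \le\ \exp\Big(-\frac r{8\kappa^2}\Big).
\]
\end{lemma}

\begin{proof}
Assume the product is not zero. Draw $x_A$ and $x_B$ independently from the marginals $\mu_A$ and $\mu_B$, and let $g=u/\mu_A$ and $h=v/\mu_B$. The sum is then $\E\,gh(-1)^Q$.

Take an induced matching of $r$ crossing edges, and condition on all variables outside it. The two sides remain independent and $\kappa$-stable. Function $Q$ becomes the inner product of the matched variables, plus terms that depend on one side only. These terms only change the signs of $g$ and $h$. Applying Lemma~\ref{lem:ip} and then averaging with Cauchy--Schwarz, we get $|\E\,gh(-1)^Q|\le\rho^r\|g\|\|h\|$.

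Summing $uv\le\mu$ over $x_B$ gives $u(x_A)|v|\le\mu_A(x_A)$. Hence, $\|g\|^2=\sum u^2/\mu_A\le|u|/|v|$. Likewise, $\|h\|^2\le|v|/|u|$. So $\|g\|\|h\|\le1$, and $\rho^r\le\exp(-r/(8\kappa^2))$.
\end{proof}

\subsection{The Lower Bound}

The denominator is stable where the classifier computes parity, while the hard function $Q$ appears at another position of the switch. The two are linked because every instance $(x,0,1)$ disagrees with exactly one of its neighbors $(x,0,0)$ and $(x,1,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\kappa=\gamma^{-2}$, and write
\[
D_0(x)=D(x,0,0),\quad D_1(x)=D(x,1,1),\quad D_*(x)=D(x,0,1),\quad N_*(x)=N(x,0,1).
\]
By Lemma~\ref{lem:neighbors}, $D_0$ and $D_1$ are $\kappa$-stable, and so is $\mu=D_0+D_1$. By Lemma~\ref{lem:split}, each of $N_*$ and $D_*$ is a sum of at most $s$ products over balanced partitions. Scale all these functions by a common constant so that $|\mu|=1$.

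For $b\in\{0,1\}$, let $S_b$ contain those $x$ with $Q(x)\ne F(x,b,b)$. The sets $S_0$ and $S_1$ partition the cube. On $S_b$, Lemma~\ref{lem:neighbors} gives $D_b/\kappa\le D_*\le\kappa D_b$. Moreover, $N_*/D_*\le3/2$. Hence,
\begin{equation}\label{eq:upper}
D_*\le\kappa\mu \qquad\mbox{and}\qquad N_*\le\tfrac32\kappa\mu .
\end{equation}

We next bound $|D_*|$ from below. Fix an edge $\{i,j\}$ of $H$, and partition the cube into squares on which only $x_i$ and $x_j$ vary. On each square, $Q+\pi \bmod 2$ contains the monomial $x_ix_j$ and is not constant. So each square meets both $S_0$ and $S_1$. By stability, each point carries at least a fraction $(1+\kappa)^{-2}\ge1/(4\kappa^2)$ of the $D_b$-weight of its square. Therefore,
\begin{equation}\label{eq:lower}
|D_*|\ \ge\ \frac1\kappa\sum_b\sum_{x\in S_b}D_b(x)\ \ge\ \frac1{4\kappa^3}.
\end{equation}

Accuracy on hard evidence gives $(-1)^{Q}(D_*-2N_*)\ge2\gamma D_*$ at every $x$. Sum this inequality over $x$. Since products are nonnegative, each is bounded by the function $N_*$ or $D_*$ to which it belongs. By~(\ref{eq:upper}), we can apply Lemma~\ref{lem:product} to each of them after dividing by $3\kappa/2$ or $\kappa$. Together with~(\ref{eq:lower}), this yields
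\[
\frac{2\gamma}{4\kappa^3}\ \le\ \sum_x(-1)^{Q(x)}\big(D_*(x)-2N_*(x)\big)\ \le\ 4\kappa s\exp\Big(-\frac r{8\kappa^2}\Big).
\]
Substituting $\kappa=\gamma^{-2}$ and $r\ge\beta n/13$ proves the bound, with $c=\beta/104$.
\end{proof}

Soft evidence was used only to control the denominator. Suppose instead that $D$ is $\kappa$-stable by design. This holds, for example, when all evidence nodes are leaves of a Bayesian network and their CPT entries are at least $1/\kappa$. Taking $\mu=D/|D|$, the last step shows that approximating $Q$ within $1/2-\gamma$ on hard evidence alone requires $s\ge(\gamma/2)\exp(r/(8\kappa^2))$.

\section{Trading Tests for Circuit Size}\label{sec:tests}

We now consider hard evidence on $\X=\{X_1,\ldots,X_n\}$ and several query variables $\Y=\{Y_1,\ldots,Y_m\}$. In this setting we can bound the mean squared error, which is the training loss in~\cite{CWD}, and we can also allow tests.

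A TBN first uses the evidence to select its parameters, and then performs ordinary inference. The next definition keeps the second phase and charges only for the number of tests in the first.

\begin{definition}
A \underline{$t$-test circuit} of size $s$ consists of $2^t$ ACs over $\X\cup\Y$, each of size at most $s$, and an arbitrary rule that selects one of them for each instance $x$. If the selected AC computes $P$, we require $\sum_{y'}P(x,y')>0$, and the prediction is $p(y\mid x)=P(x,y)/\sum_{y'}P(x,y')$.
\end{definition}

Any TBN with $t$ thresholds yields such a circuit, once its inference phase is compiled over $\X\cup\Y$. It matters here that one circuit serves all the labels, as each of the labels below is easy on its own.

\begin{theorem}\label{thm:tests}
For $1\le m\le n/100$, there is a function $G:\{0,1\}^n\to\{0,1\}^m$ that is computed by a ReLU network with one hidden layer of $O(nm)$ units and satisfies the following. For every $t$-test circuit of size $s$ and uniformly random $x$,
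\[
\E\ \frac1m\sum_{j=1}^m\big(p(Y_j=1\mid x)-G_j(x)\big)^2\ \ge\ \frac14-\sqrt{\frac{\ln(2^{t+1}s)}m}.
\]
\end{theorem}

\begin{proof}
Let $G(x)=Wx$ over $\mathbb F_2$. Choose the $m\times n$ matrix $W$ so that every submatrix formed by at least $n/3$ columns has a left kernel of dimension at most one. A random matrix has this property with positive probability. Indeed, two independent vectors both annihilate a random column with probability $1/4$. By Hoeffding's inequality, they annihilate at least $n/3$ columns with probability at most $e^{-n/72}$, and $4^me^{-n/72}<1$. Each $G_j$ is a piecewise linear function of a sum of bits, with at most $n$ pieces, which gives the network.

Draw $x$ uniformly and $y$ from $p(\cdot\mid x)$, and let $S=\sum_j(-1)^{y_j+G_j(x)}$. Apply Lemma~\ref{lem:split} to each of the $2^t$ ACs. Normalizing the two factors of a product over their labels defines a distribution
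\[
\nu(x,y)=2^{-n}\,q(y_A\mid x_A)\,q'(y_B\mid x_B),
\]
where a conditional distribution is chosen arbitrarily if its normalizer is zero. For each $x$, the prediction is a mixture of the conditionals $\nu(\cdot\mid x)$ of the selected AC. So the law of $(x,y)$ is pointwise at most the sum of these distributions $\nu$, of which there are at most $2^ts$.

Fix one $\nu$. Write $S=S_A+S_B$ according to the side on which each label lies, and let the sides have $m_A$ and $m_B$ labels. Given $(x_A,y_A)$, the instance $x_B$ is uniform. By the choice of $W$, the true labels on side $A$ are then uniform on an affine subspace of codimension at most one. Hence, for $\theta>0$,
\[
\E_\nu e^{2\theta S_A}\le2\cosh(2\theta)^{m_A}\le2e^{2\theta^2m_A}.
\]
The same holds on side $B$, and Cauchy--Schwarz gives $\E_\nu e^{\theta S}\le2e^{\theta^2m}$.

Let $L=\ln(2^{t+1}s)$. Summing over all $\nu$, we have $\E e^{\theta S}\le e^{L+\theta^2m}$. Jensen's inequality with $\theta=\sqrt{L/m}$ gives $\E S\le2\sqrt{mL}$. Finally, if $b_j=\E[(-1)^{y_j+G_j(x)}\mid x]$, the squared error on label $j$ is $(1-b_j)^2/4\ge1/4-b_j/2$. Averaging over $j$ and $x$ finishes the proof.
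\end{proof}

A constant guess has error $1/4$, so any fixed improvement on it requires $t+\log s=\Omega(m)$. This is attained at both extremes, up to a constant factor and an additive $O(\log n)$. Without tests, an AC of size $O(n2^m)$ can track the partial sums of $Wx$. With $m$ tests, each applied to a parity computed by its own AC of size $O(n)$, one can select the $m$ labels in a fully factorized circuit.

\section{Hard Evidence and a Single Label}\label{sec:hard}

With one label and hard evidence, accuracy places no direct constraint on the denominator. Across a fixed partition, however, we can rescale it without changing the quotient. This gives lower bounds for two classes of circuits. An AC is {\em tree-shaped} if each node has at most one parent, where an input may label many leaves. Its {\em product depth} is the largest number of products on a path from the root.

\begin{theorem}\label{thm:hard}
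For all large even $n$, there is a classifier $C:\{0,1\}^n\to\{0,1\}$ that is computed by a ReLU network of polynomial size and satisfies the following. If a quotient of size $s$ approximates $C$ within $1/2-1/n$ on all hard evidence, then
\[
s\ \ge\ \frac{(n^{1/4}/3)^k}{768\,n^5}
\]
in each of these cases:
\begin{enumerate}
\item[(a)] both ACs are tree-shaped, and $k=\lfloor\frac14\log_2n\rfloor$;
\item[(b)] both ACs have product depth at most $\Delta$, and $k=\lfloor\frac12n^{1/(2\Delta)}\rfloor$.
\end{enumerate}
\end{theorem}

The bound is $n^{\Omega(\log n)}$ for trees. It is superpolynomial for $\Delta=o(\log n)$, and $2^{n^{\Omega(1)}}$ for constant $\Delta$.

Let $K=64n^3$ and $\delta=1/(4n)$. In~\ref{app:classifier}, we obtain by a probabilistic argument a classifier $C$ with a small network and the following property. For every partition $(A,B)$ into halves, and all sets $U\subseteq\{0,1\}^A$ and $V\subseteq\{0,1\}^B$ of size $K$,
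\begin{equation}\label{eq:balanced}
\Big|\sum_{x\in U\times V}(-1)^{C(x)}\Big|\ \le\ \delta K^2 .
\end{equation}
Any quotient for this classifier needs nearly the maximum possible number of products across every such partition.\footnote{Scaling before a correlation bound is also the strategy of Forster~\cite{Forster}. For decision lists of rectangles over one partition, a related bound is due to Impagliazzo and Williams~\cite{IW}; see also~\cite{MS}.}

\begin{lemma}\label{lem:rank}
Suppose $N/D$ approximates $C$ within $1/2-1/n$ on hard evidence. If $N$ and $D$ are sums of $\ell$ products in total, all over the same partition into halves, then $\ell\ge2^{n/2}/(192n^4)$.
\end{lemma}

\begin{proof}
View $N$ and $D$ as matrices of order $M=2^{n/2}$. Every positive square matrix becomes doubly stochastic after multiplying its rows and columns by suitable positive numbers~\cite{Sinkhorn}. Apply this scaling to $D$, and the same scaling to $N$. The quotient is unchanged, and products remain products. Now $|D|=M$ and $N\le\frac32D$.

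Each product $uv$ has row and column sums at most $3/2$. If its mass $|u||v|$ is at least $3K/2$, all entries of $u/|u|$ and $v/|v|$ are at most $1/K$. Such distributions are mixtures of uniform distributions on sets of size $K$, so~(\ref{eq:balanced}) applies. Whatever its mass, a product therefore satisfies
\[
\Big|\sum uv(-1)^C\Big|\le\delta|u||v|+\tfrac32K.
\]
Summing over the products gives
\[
\frac{2M}n\ \le\ \sum(-1)^C(D-2N)\ \le\ 4\delta M+3K\ell\ =\ \frac Mn+192n^3\ell. \qedhere
\]
\end{proof}

The rest of the proof is the random partition method of Raz~\cite{Raz} and of Raz and Yehudayoff~\cite{RY09}, which we spell out to check that it preserves nonnegativity.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The bound is trivial for $k=0$, so let $k\ge1$. We claim that each AC is a sum of at most $s$ terms of the following form. A term multiplies nonnegative factors with disjoint scopes, and $k$ of these scopes have size at least $\sqrt n$. In both cases we expand as in Lemma~\ref{lem:split}, following a child of largest scope at each product.

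In case~(a), make the tree binary and continue to the leaves. There are at most $s$ paths, and each gives one term. For $0\le j\le k$, mark the first node on the path whose scope has size at most $n/4^j$. This size exceeds $n/(2\cdot4^j)$. The children left behind between marks $j-1$ and $j$ thus form a factor on at least $n/4^j\ge\sqrt n$ variables.

In case~(b), stop at the first product whose children each have at most a fraction $1/(2k)$ of its variables. Every path stops, since it would otherwise reach a leaf with at least $n/(2k)^\Delta\ge\sqrt n$ variables. A stopping node has $d\ge n/(2k)^{\Delta-1}\ge2k\sqrt n$ variables. From its children we can greedily form $k$ groups, each with at least $d/(2k)$ and fewer than $d/k$ variables. The paths that stop at the same node add up to one term. This proves the claim.

Now choose independent uniform signs $\sigma_1,\ldots,\sigma_n$, and let $A$ contain the variables with positive sign. Write $\sigma(J)=\sum_{i\in J}\sigma_i$. By enumerating its smaller side, a factor with scope $J$ is a sum of $2^{(|J|-|\sigma(J)|)/2}$ products over the resulting partition. Each value of $\sigma(J)$ has probability at most $|J|^{-1/2}$, and all values have the same parity. Hence,
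\[
\E\,2^{-|\sigma(J)|/2}\le3|J|^{-1/2}.
\]
Disjoint scopes are independent, so the expected number of products for $N$ and $D$ together is at most $2s\cdot2^{n/2}(3n^{-1/4})^k$. The partition has equal halves with probability at least $1/(n+1)\ge1/(2n)$. Some partition into halves thus has $\ell\le4ns\cdot2^{n/2}(3n^{-1/4})^k$, and Lemma~\ref{lem:rank} gives the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Functional form accounts for only part of the gap between compiled queries and neural networks. Even for a multi-linear target, quotients of decomposable circuits with nonnegative parameters may need exponential size to beat a constant guess by any fixed amount in the worst case. This holds although the circuits are free to choose their distribution over the evidence. When one circuit serves many labels, the gap also appears on average under hard evidence, and closing it at polynomial size takes a number of tests linear in the number of labels.

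Three questions remain. The first is to remove the restrictions on shape from Theorem~\ref{thm:hard}. This needs a new idea, since small decomposable circuits can have full rank across every partition into halves~\cite{RY08}. The second is to prove an average-case version of Theorem~\ref{thm:main}. The third is to allow negative parameters, for which a product is no longer bounded by the circuit that contains it.

\appendix

\section{The Neural Network for Theorem~\ref{thm:main}}\label{app:network}

Let $d=n+2$ and $\mathrm{clip}(z)=\max(0,z)-\max(0,z-1)$. We first build a network $\widetilde F$ of constant depth and size $O(n)$ that takes values in $[0,1]$ and agrees with $F$ on bits. Each $x_ix_j$ is $\max(0,x_i+x_j-1)$. Two units form the integer sums that define $Q$ and $\pi$, and the parity of each sum is a piecewise linear function with $O(n)$ pieces. A constant number of further units implement the switch and clip the result.

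We then average $\widetilde F$ over a fixed sample of roundings of the input. Let $M=\lceil4d/\varepsilon\rceil$, draw $\theta^1,\ldots,\theta^T$ independently and uniformly from $\{0,\ldots,M-1\}^d$, and define
\[
\widehat f(\lambda)=\frac1T\sum_{t=1}^T\widetilde F\big(\mathrm{clip}(M\lambda_1-\theta^t_1),\ldots,\mathrm{clip}(M\lambda_d-\theta^t_d)\big).
\]
Each $\lambda$ lies in a cell $k\in\{0,\ldots,M-1\}^d$ with $k_i\le M\lambda_i\le k_i+1$. The $i$-th clipped value equals the bit $[\theta^t_i<k_i]$, unless there is a {\em tie,} $\theta^t_i=k_i$.

For each cell, consider two sample averages. One is the average of $F$ on these bits, whose expectation is $f(k/M)$. The other is the fraction of samples with some tie, whose expectation is at most $d/M\le\varepsilon/4$. By Hoeffding's inequality and a union bound over the $M^d$ cells, some sample of size $T=O(\varepsilon^{-2}d\log M)$ has all these averages within $\varepsilon/4$ of their expectations.

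For this sample, $|\widehat f(\lambda)-f(k/M)|\le3\varepsilon/4$. Since $f$ is $1$-Lipschitz in each coordinate, $|f(\lambda)-f(k/M)|\le d/M\le\varepsilon/4$. So $\widehat f$ has error at most $\varepsilon$, constant depth and size $O(nT)$.

\section{The Classifier for Theorem~\ref{thm:hard}}\label{app:classifier}

We use the probabilistic argument for two-source extractors~\cite{CG}, with limited independence. Identify $\{0,1\}^n$ with the field $\mathbb F_{2^n}$. Choose a uniformly random polynomial of degree less than $K^2$, and let $C(x)$ be the first bit of its value at $x$. The values of $C$ on any $K^2$ distinct points are independent and uniform.

By Hoeffding's inequality, a given choice of $A$, $U$ and $V$ violates~(\ref{eq:balanced}) with probability at most $2e^{-\delta^2K^2/2}=2e^{-2nK}$. There are at most $2^{n+nK}$ choices, so some polynomial satisfies~(\ref{eq:balanced}) for all of them. Horner's rule evaluates it with a Boolean circuit of size $O(K^2n^2)$, and each gate is simulated by $O(1)$ ReLU units.

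\end{document}
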